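# Asymptotically Tight Bounds for Online Fractional Matching with Edge Arrivals in Bounded Degree Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen and Peng [7] determined the optimal competitive ratio of online fractional matching in $(k,d)$-bounded graphs with $k\le d$, when each product arrives together with all its edges. We determine how much of their guarantee survives when edges arrive one at a time. Let $\alpha=k/d$. For fractional $b$-matching and allocation, the optimal ratio is, up to an additive $O(1/d)$,

$$\rho(\alpha)=\begin{cases}1/2, & \alpha\le 1/3,\\[2pt] \alpha+\dfrac{(1-\alpha)^3}{(1+\alpha)^2}, & 1/3\le\alpha\le 1.\end{cases}$$

Thus, for large $d$, the degree bounds give no advantage over greedy until $k$ exceeds $d/3$. With error $O(d^{-1/3})$, the upper bound holds even if products still arrive one by one and only their edges are revealed sequentially. Randomized integral algorithms approach $\rho(\alpha)$ for large capacities, and for unit capacities when $\alpha\le1/2$ and $d\to\infty$.

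We also obtain two exact fractional ratios under edge arrivals. For general graphs with all degrees in $[k,d]$, the ratio is $2k/(k+d)$ whenever $d\le 3k-2$. For AdWords in $(k,d)$-bounded graphs, it is $k/d$.

**Keywords and phrases** Online matching, edge arrivals, bounded-degree graphs, AdWords

## 1 Introduction

In online ad allocation, a seller assigns a stream of products to buyers with limited budgets. The optimal worst-case competitive ratio is $1-1/e$, both for matching [11] and for AdWords with small bids [12]. Naor and Wajc [13] proposed a structural assumption under which one can do better. In a $(k,d)$-graph, each product interests at most $d$ buyers, and each buyer's total demand is at least $k$ times its budget.

Cohen and Peng [7] settled fractional matching in the regime $k\le d$. The optimal ratio is $1-(1-k/d)(1-1/d)^{d-k}$. For fixed $\alpha=k/d$ and large $d$, it tends to

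$$\tau(\alpha)=1-(1-\alpha)e^{\alpha-1},$$

which exceeds $1-1/e$ for every $\alpha>0$.

Since this ratio is tight, the way to strengthen the result is to weaken its assumptions. We consider the assumption that the seller sees all the buyers interested in a product before answering any of them. The algorithm of [7] has two steps. The first secures an equal-split share for each buyer and can be run edge by edge. The second compares the buyers' levels and needs the whole neighborhood. We ask what is achievable when each edge must be answered as it arrives.

**Related work.** Buchbinder et al. [5] gave a $(1-(1-1/d)^d)$-competitive fractional allocation algorithm for products of degree at most $d$. Azar et al. [3] proved it optimal, using duality to certify hardness. The regime $k\ge d$ is studied in [13, 1, 2, 9]. These works all concern vertex arrivals.

For edge arrivals, Buchbinder et al. [6] beat the greedy ratio $1/2$ on restricted classes such as forests. Gamlath et al. [10] proved that in general no algorithm beats $1/2$ by a constant, even fractionally on bipartite graphs. Recent work treats the lower-order term [15] and graphs of maximum degree three [14]. At the other extreme, the rounding theorem of Blikstad et al. [4] gives ratio $1-o(1)$ on regular graphs of growing degree.

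For $(k,d)$-graphs under edge arrivals, with $0<\alpha<1$ fixed and $d$ large, we know of no earlier bounds beyond the immediate ones. These are $\max\{1/2,\alpha\}$ from below and $\tau(\alpha)$ from above.

**Our contributions.** As in [7], an *upper bound* is an impossibility result. All our upper bounds apply to fractional algorithms and to randomized integral algorithms.

In Section 3, we show that running equal splitting and greedy on separate shares of the capacity is $\rho(\alpha)$-competitive for fractional allocation. We also give integral versions. In Section 4, we prove that no algorithm exceeds $\rho(\alpha)+O(1/d)$. The hard instance is built from an unbalanced version of the construction of [10].

In Section 5, we prove the upper bound $\rho(\alpha)+O(d^{-1/3})$ in a much more restricted model. The buyers are known in advance, their capacity is any given integer, and products arrive one by one. The only change from [7] is that a product's edges are answered in sequence. This requires a different construction, since grouping the edges of [10] by product reveals the hidden stopping time. We are not aware of an earlier proof that $1/2$ is optimal for such orders, even without degree bounds.

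In Section 6, we consider general graphs with all degrees in $[k,d]$. The optimal fractional ratio is exactly $2k/(k+d)$ for $d\le3k-2$, and it is $1/2+O(1/d)$ otherwise. Finally, Section 7 shows that the optimal ratio for fractional AdWords is exactly $k/d$. This separates AdWords from allocation for every $k<d$.

| | $\alpha=1/4$ | $1/3$ | $1/2$ | $2/3$ | $3/4$ |
|---|---|---|---|---|---|
| Vertex arrivals, allocation [7] | 0.646 | 0.658 | 0.697 | 0.761 | 0.805 |
| Edge arrivals, allocation | 0.500 | 0.500 | 0.556 | 0.680 | 0.755 |
| Edge arrivals, AdWords | 0.250 | 0.333 | 0.500 | 0.667 | 0.750 |
| Edge arrivals, all degrees in $[k,d]$ | 0.500 | 0.500 | 0.667 | 0.800 | 0.857 |

**Figure 1** Optimal fractional ratios as $d\to\infty$ with $k=\alpha d$.

We leave open whether integral algorithms with unit capacities can approach $\rho(\alpha)$ for $1/2<\alpha<1$.

## 2 Preliminaries

**The problems.** In *AdWords*, each buyer $i\in L$ has a budget $B(i)$, and each edge $(i,j)$ to a product $j\in R$ carries a bid $b(i,j)>0$. A fractional solution $x\ge0$ satisfies

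$$\sum_i x_{ij}\le1\quad(j\in R),\qquad \sum_j b(i,j)x_{ij}\le B(i)\quad(i\in L).$$

Its value is $\sum b(i,j)x_{ij}$, and OPT is the largest such value. The dual program minimizes $\sum_iB(i)y_i+\sum_jz_j$ over $y,z\ge0$, subject to $b(i,j)y_i+z_j\ge b(i,j)$ on each edge.

In the *allocation problem*, all bids on product $j$ equal its price $b(j)$. In *$b$-matching*, all prices are $1$ and the budgets, called capacities, are integers. All graphs are simple.

▶ **Definition 1** ([13]). An instance is a *$(k,d)$-graph* if every product has at most $d$ edges and $\sum_jb(i,j)\ge kB(i)$ for every buyer $i$.

Throughout, $1\le k\le d$ are integers known to the algorithm, and $\alpha=k/d$. We write $[m]=\{1,\dots,m\}$. For $\alpha\ge1/3$ we also have

$$\rho(\alpha)=\frac{(1-\alpha)^2+4\alpha^2}{(1+\alpha)^2}.\tag{1}$$

**Edge arrivals.** An oblivious adversary presents the edges one at a time, and the algorithm irrevocably sets $x_{ij}$ when $(i,j)$ arrives. Unless stated otherwise, a vertex is revealed with its first edge. The degree bounds refer to the final graph. An order is *grouped* if the edges of each product are consecutive.

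**Rounding.** The following result is used only for the integral algorithms with unit capacities.

▶ **Theorem 2** (Blikstad et al. [4]). *There is a function $\delta$, with $\delta(\varepsilon)\to0$ as $\varepsilon\to0$, for which the following holds. Suppose a fractional matching in a general graph is revealed edge by edge, and all $x_e$ are at most a known $\varepsilon$. Then a randomized online algorithm builds a matching that contains each edge $e$ with probability at least $(1-\delta(\varepsilon))x_e$.*

## 3 Allocation under edge arrivals

▶ **Theorem 3.** *There is a deterministic $\rho(\alpha)$-competitive algorithm for fractional allocation in $(k,d)$-graphs under edge arrivals.*

### 3.1 The Split-and-Greedy algorithm

Set

$$\lambda=\max\Big\{0,\frac{3\alpha-1}{\alpha(1+\alpha)}\Big\},\qquad \mu_L=1-\lambda\alpha,\qquad \mu_R=1-\lambda.$$

For $\alpha\ge1/3$ this gives

$$\mu_L=\frac{2(1-\alpha)}{1+\alpha},\qquad \mu_R=\frac{(1-\alpha)^2}{\alpha(1+\alpha)},\qquad \mu_L+\mu_R=\frac{1-\alpha}{\alpha}.\tag{2}$$

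Substitution shows that for every $\alpha<1$,

$$\lambda\alpha+\frac{\mu_L\mu_R}{\mu_L+\mu_R}=\rho(\alpha).\tag{3}$$

The first step below is a scaled form of the equal-split step of [7]. The two steps keep separate accounts.

**Algorithm 1** When edge $(i,j)$ arrives, let $S$ be the total price of the earlier edges of $i$.

1. Give $i$ the fraction $\frac{\lambda}{d}\min\{1,(kB(i)-S)^+/b(j)\}$ of $j$.
2. Give $i$ as much more of $j$ as possible, subject to two limits. The total Step 2 spending of $i$ is at most $\mu_LB(i)$, and the total Step 2 fraction of $j$ is at most $\mu_R$.

### 3.2 Feasibility and competitive ratio

**Proof of Theorem 3.** Over the whole input, Step 1 uses at most a fraction $\lambda$ of each product and collects exactly $\lambda\alpha B(i)$ from each buyer. Hence the solution is feasible, and Step 1 earns at least $\lambda\alpha\cdot\mathrm{OPT}$. This settles the case $\alpha=1$.

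For $\alpha<1$, let $G$ be the revenue of Step 2. Set $y_i=1$ for buyers that reach their Step 2 limit, and $z_j=b(j)$ for products that reach theirs. Set all other dual variables to zero. Every edge has an endpoint that reaches its limit, so this dual solution is feasible. Its cost is at most $G/\mu_L+G/\mu_R$. By weak duality, $G\ge\frac{\mu_L\mu_R}{\mu_L+\mu_R}\mathrm{OPT}$. Now apply (3). ◀

### 3.3 Integral algorithms

▶ **Theorem 4.** *For $b$-matching in $(k,d)$-graphs under edge arrivals, randomized integral algorithms achieve:*

1. *ratio $(1-1/\sqrt B)\rho(\alpha)$, if all capacities are at least $B$;*
2. *ratio $\rho(\alpha)-o(1)$ as $d\to\infty$, if all capacities are $1$ and $\alpha\le1/2$.*

The second part needs an integral replacement for Step 2. The monotonicity argument in the next proof is familiar from the analysis of Ranking [11].

▶ **Lemma 5.** *Assume unit capacities. Independently select each buyer with probability $\mu_L>0$ and each product with probability $\mu_R>0$, where $\mu_L+\mu_R\ge1$. For any fixed edge order, the greedy matching on the selected vertices has expected size at least $\frac{\mu_L\mu_R}{\mu_L+\mu_R}\mathrm{OPT}$.*

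**Proof.** Let $\pi_v=\Pr[v\text{ is matched}\mid v\text{ is selected}]$. The expected size equals both $\mu_L\sum_{i\in L}\pi_i$ and $\mu_R\sum_{j\in R}\pi_j$. By weak duality, it suffices to show that $\pi_i+\pi_j\ge1$ for every edge $(i,j)$.

Call a vertex free if it is selected and currently unmatched. We claim that selecting one more product can only shrink the set of free buyers and enlarge the set of free products, at every time. We argue by induction over the edges. An edge accepted in both runs, or in neither, preserves the two inclusions. If an edge is accepted only in the new run, its product was already not free in the old run. If it is accepted only in the old run, its buyer was already not free in the new run. This proves the claim, and the symmetric claim holds for selecting one more buyer.

Now condition on the selection of all vertices except $i$ and $j$. If $i$ is matched when $i$ is selected and $j$ is not, then $i$ is also matched when both are selected. In that case the conditional value of $\pi_i$ is $1$. The same holds with $i$ and $j$ exchanged.

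In the remaining case, neither vertex is matched when selected without the other. So, in the run without both, every other edge at $i$ or $j$ arrives when its second endpoint is not free. If both are selected, those edges are still rejected and $(i,j)$ is accepted. The conditional values are then $\pi_i=\mu_R$ and $\pi_j=\mu_L$, which sum to at least $1$. ◀

**Proof of Theorem 4.** For Part 1, simulate Algorithm 1. For each product $j$, place consecutive intervals of lengths $x_{ij}$ in $[0,1)$ as its edges arrive. The product draws one uniform point in advance and is offered to the buyer whose interval contains it. That buyer accepts if it has room.

The number $X$ of offers to buyer $i$ is a sum of independent indicators, with mean $\ell=\sum_jx_{ij}\le B(i)$. By the Cauchy–Schwarz and Markov inequalities,

$$\mathbb E(X-B(i))^+\le\sqrt{\operatorname{Var}(X)\Pr[X>B(i)]}\le \ell/\sqrt{B(i)}.$$

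Summing over the buyers proves Part 1.

For Part 2, greedy suffices if $\alpha\le1/3$. Otherwise $k>d/3$, and (2) gives $\mu_L+\mu_R\ge1$. Apply Lemma 5, and build a second matching on the unselected vertices as follows.

An edge is a *candidate* if it is among its buyer's first $k$ edges and both endpoints are unselected. The expected number of candidates is $k|L|\lambda^2\alpha$. Let $\Delta=\lceil\lambda k+k^{2/3}\rceil$. Give each candidate weight $1/\Delta$, unless one of its endpoints already has total weight $1$.

Given that an edge is a candidate, the number of other candidates at either endpoint has mean and variance at most $\lambda k$. By Chebyshev's inequality, the edge is denied its weight with probability at most $2k^{-1/3}$. Also, $\lambda(1-\lambda k/\Delta)\le(\Delta-\lambda k)/k\le2k^{-1/3}$. So the expected total weight is at least $(\lambda\alpha-O(k^{-1/3}))|L|$.

Round these weights using Theorem 2. Since $|L|\ge\mathrm{OPT}$, equation (3) completes the proof. ◀

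## 4 Upper bounds for fractional matching

▶ **Theorem 6.** *For fractional matching with unit capacities in $(k,d)$-graphs under edge arrivals, every online algorithm has competitive ratio at most $\rho(\alpha)+O(1/d)$. The implied constant is absolute.*

Here and in Section 5 we may assume $1/3\le\alpha<1$. The case $\alpha=1$ is trivial. If $k<d/3$, every $(\lceil d/3\rceil,d)$-graph is a $(k,d)$-graph, and replacing $k$ by $\lceil d/3\rceil$ changes $\rho$ by $O(1/d)$.

### 4.1 Covers in expectation

We certify hardness by duality, as in [3, 10], but express the certificate as a random set.

Consider a random edge sequence and a random vertex set $C$ on a common finite probability space. We identify a prefix $\sigma$ with the event that the sequence begins with $\sigma$. Call $C$ a *cover in expectation* if every prefix $\sigma$ of positive probability, with last edge $(u,v)$, satisfies

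$$\Pr[u\in C\mid\sigma]+\Pr[v\in C\mid\sigma]\ge1.\tag{4}$$

By averaging, it suffices to check (4) on each part of a partition of $\sigma$. So we may condition on more information than the algorithm has. The realized set $C$ need not be a vertex cover.

Let $\operatorname{cap}(C)$ be the total capacity of $C$, where a product has capacity $1$.

▶ **Lemma 7.** *If all bids are $1$ and $C$ is a cover in expectation, every online algorithm satisfies $\mathbb E[\mathrm{ALG}]\le\mathbb E[\operatorname{cap}(C)]$.*

**Proof.** Fix the algorithm's random choices. The value $x(\sigma)$ given to the last edge $(u,v)$ of $\sigma$ then depends only on $\sigma$. By (4),

$$\mathbb E[\mathrm{ALG}]=\sum_\sigma x(\sigma)\Pr[\sigma]\le\sum_\sigma x(\sigma)\big(\Pr[\sigma,\,u\in C]+\Pr[\sigma,\,v\in C]\big).$$

The right side is the expected total load on $C$, which is at most $\mathbb E[\operatorname{cap}(C)]$. ◀

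Consequently, no competitive ratio exceeds $\mathbb E[\operatorname{cap}(C)]/\mathbb E[\mathrm{OPT}]$.

### 4.2 The gadget

The gadget is a truncated, unbalanced form of the growing sequence of matchings in [10]. Fix integers $p,q\ge1$, buyers $u_1,\dots,u_p$, and products $v_1,\dots,v_q$. Draw $T$ uniformly from $[p+q]$, and run rounds $m=p+q,\,p+q-1,\dots,T$. Round $m$ presents:

- all edges $(u_i,v_j)$ with $i+j=m$;
- if $m\le p$, an edge from $u_m$ to a new product;
- if $m\le q$, an edge from $v_m$ to a new buyer.

Vertices that receive no edge are not part of the instance. Let $C=\{u_i:i\ge T\}\cup\{v_j:j\ge T\}$.

▶ **Lemma 8.** *The gadget has the following properties.*

1. *$C$ is a cover in expectation. The sets $L\setminus C$ and $R\cap C$ have the same expected total degree.*
2. *The graph has a perfect matching, and*
$$\mathbb E|L|=\frac{p+q+1}2,\qquad \mathbb E|L\cap C|=\frac{p(p+1)}{2(p+q)},\qquad \mathbb E|R\cap C|=\frac{q(q+1)}{2(p+q)}.$$
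3. *Buyers have degree $q+1$ in $C$ and at most $q$ outside it. Products have degree $p+1$ in $C$ and at most $p$ outside it.*

**Proof.** Given that round $m$ takes place, $T$ is uniform on $[m]$. The endpoints of an edge $(u_i,v_j)$ of this round therefore lie in $C$ with probabilities $i/m$ and $j/m$. For an edge to a new vertex, the probabilities are $1$ and $0$. So (4) holds with equality. In particular, each edge is equally likely to contribute to the degree of $L\setminus C$ and to the degree of $R\cap C$. This proves Part 1.

Match every vertex of $C$ to its pendant neighbor. A buyer $u_i$ with $i<T$ is present exactly when $i+q\ge T$, and we match it to $v_{T-i}\notin C$. By symmetry, this also matches every remaining product. Counting buyers gives $|L|=p+q+1-T$. Finally, $\Pr[u_i\in C]=i/(p+q)$, and likewise for $v_j$. This proves Part 2.

A vertex of $C$ receives all its possible edges, while a vertex $u_i$ or $v_j$ outside $C$ misses at least its pendant edge. This proves Part 3. ◀

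### 4.3 Meeting the degree bounds

A buyer in $C$ can be given *private* products, of degree one, without enlarging $C$. The other buyers will get their missing edges from products in $C$. In what follows, $N\to\infty$ with all other parameters fixed.

▶ **Lemma 9.** *Suppose $k<d$, $q\le k$, $p\le d-1$, and*

$$2kp\ge(d-k)(q+1).\tag{5}$$

*After presenting $N$ independent gadgets, one can add vertices to $L\setminus C$ and to $R\cap C$, and edges between these two sets, so that:*

1. *the graph has a perfect matching, and $C$ is a cover in expectation;*
2. *$d\,\mathbb E|R\cap C|=k\,\mathbb E|L\setminus C|+O(1)$;*
3. *degrees are at most $k$ in $L\setminus C$ and at most $d$ in $R\cap C$, and the expected number of vertices of these sets with smaller degree is $O(\sqrt N)$.*

**Proof.** Define the missing degree and the spare degree by

$$U=\sum_{u\in L\setminus C}(k-\deg u),\qquad S=\sum_{v\in R\cap C}(d-\deg v).$$

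By Lemma 8, all terms are nonnegative, and for one gadget

$$\eta:=\mathbb E[U-S]=k\,\mathbb E|L\setminus C|-d\,\mathbb E|R\cap C|=\frac{q\,\big(2kp-(d-k)(q+1)\big)}{2(p+q)}\ge0.$$

After the gadgets, present $\lceil\eta N/(d-k)\rceil$ disjoint new edges, each with its product in $C$ and its buyer outside $C$. Each lowers both $U-S$ and $k|L\setminus C|-d|R\cap C|$ by $d-k$. This gives Part 2. Since the gadgets are independent, it also gives $\mathbb E|U-S|=O(\sqrt N)$.

Next, for as long as possible, join a buyer of $L\setminus C$ of degree below $k$ to a nonadjacent product of $R\cap C$ of degree below $d$. This preserves $U-S$. If the process ends with $U=0$ or $S=0$, at most $|U-S|$ vertices are below their bounds. Otherwise, every remaining such buyer is adjacent to every remaining such product, so there are at most $d+k$ of them. This gives Part 3.

All the added edges have an endpoint in $C$, and the new vertices come in matched pairs. This gives Part 1. ◀

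**Proof of Theorem 6.** Take $q=k$ and $p=\lceil(d-k)(k+1)/(2k)\rceil$. Then $1\le p\le d-k$ and (5) holds, so Lemma 9 applies. By its second part,

$$\mathbb E|C|=\alpha\,\mathbb E|L|+(1-\alpha)\,\mathbb E|L\cap C|+O(1).$$

Move into $C$ the buyers whose degree is still below $k$, and give each of them $k$ private products. This raises $\mathbb E|C|$ by $O(\sqrt N)$. The result is a $(k,d)$-graph with $\mathrm{OPT}=|L|$ and $\mathbb E|L|\ge N(p+k+1)/2$. Letting $N\to\infty$, Lemma 7 bounds the competitive ratio by

$$\alpha+(1-\alpha)\frac{p(p+1)}{(p+k)(p+k+1)}.$$

Since $\alpha\ge1/3$, we have $p\le(d-k)/2+2$. The last fraction is thus at most

$$\Big(\frac{d-k+6}{d+k+6}\Big)^2=\Big(\frac{1-\alpha}{1+\alpha}\Big)^2+O(1/d).\qquad◀$$

## 5 Upper bounds for grouped orders

▶ **Theorem 10.** *Fix any integer $B\ge1$. Consider fractional $b$-matching in $(k,d)$-graphs where the buyers are known in advance, all capacities equal $B$, and the edges arrive in a grouped order. Every online algorithm has competitive ratio at most $\rho(\alpha)+O(d^{-1/3})$. The implied constant is absolute.*

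We replace the common stopping time by independent randomness on the two sides. Buyers form teams that lose random members over time, as in the triangular instance of [11]. Each product visits teams of increasing size and may stop after any of them. Early in its list, the buyers are likely to belong to $C$. Late in its list, the product itself is likely to belong to $C$.

### 5.1 The parameters

Recall that $\alpha\ge1/3$. Let $M=\lfloor d^{1/3}\rfloor$ and $Q=\lceil\alpha M\rceil+1$. If $Q\ge M$, then $\rho(\alpha)\ge\alpha\ge1-2/M$ and there is nothing to prove. Otherwise, set

$$s=M-Q,\qquad P=\Big\lceil\frac{(s+1)^2}{4Q}\Big\rceil.$$

Then $s\le2M/3-1$ and $P\le M/3+1$, so $P+s\le M$.

We need two inequalities. For $t\in[s]$ we have $PQ\ge(s+1)^2/4\ge t(s+1-t)$, which rearranges to

$$\frac{P}{P+t}+\frac{Q}{Q+s+1-t}\ge1.\tag{6}$$

Also,

$$Q(d-M^2)\ge(\alpha M+1)d-M^3\ge kM.\tag{7}$$

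### 5.2 The instance

Let $N$ be large and let $H=\lceil N^{2/3}\rceil$. Constants in $O(H)$ and $O(N)$ may depend on $k,d,B$.

There are $s$ first-in-first-out queues. Queue $t$ holds *teams* of $P+t$ buyers. Every queue starts with $H$ teams, and queue $s$ has $N$ more. There are also $Q(N+H)$ buyers called *singles*. These are all the buyers.

Each team has an independent, hidden, uniformly random ordering. Its first $P$ members are its *anchors*. All anchors belong to $C$.

We generate $NBM$ products in turn. Each draws an independent uniform $T\in[M]$ and proceeds as follows.

1. For $t=1,\dots,\min\{T,s\}$, it receives edges to all members of the front team of queue $t$.
2. If $T\le s$, the product *stops* at the front team of queue $T$. Once $B$ products have stopped at that team in this queue, the team's last member in the hidden ordering leaves and is *retired*. The rest of the team moves to queue $T-1$, or leaves the queues if $T=1$.
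3. If $T>s$, the product *survives* and belongs to $C$. It receives an edge to the current single. A single is retired on its first use and is replaced after serving $B$ survivors. The product then receives edges to further retired buyers of degree below $kB$, until it has degree $d$ or is adjacent to all such buyers.

An operation that needs an unavailable team or single is skipped. Ties, and the order of edges within a team, are resolved by the buyers' names.

At the end, add to $C$ every buyer of degree below $kB$. Give every buyer in $C$ another $kB$ private products.

A product has at most $sM+1\le M^2\le d$ edges to teams and to its single. Hence the instance is always a $(k,d)$-graph, presented in a grouped order.

▶ **Lemma 11.** *$C$ is a cover in expectation.*

**Proof.** Consider an edge of Step 1 to the front team of queue $t$. Condition on the draws of all earlier products, on the identities of the buyers retired so far, and on $T\ge t$. This determines the input up to and including the edge.

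The ordering of the team's remaining members is still uniform. So the buyer is an anchor with probability $P/(P+t)$. The product survives with probability $Q/(M+1-t)=Q/(Q+s+1-t)$. Inequality (6) gives (4).

Every other edge is presented only after one of its endpoints has been placed in $C$. ◀

### 5.3 Bounding the competitive ratio

▶ **Lemma 12.** *With probability $1-o(1)$ as $N\to\infty$,*

$$\mathrm{OPT}\ge NB(P+M)-O(H),\qquad \operatorname{cap}(C)\le NB(P+Q)+O(H).$$

**Proof.** Let $Z_t(m)$ be the number of the first $m$ products that draw $t$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$,

$$|Z_t(m)-m/M|\le H/3\qquad\text{for all }t\in[M]\text{ and }m\le NBM.$$

Assume this event. Until some queue empties, queue $t<s$ holds

$$H+\lfloor Z_{t+1}(m)/B\rfloor-\lfloor Z_t(m)/B\rfloor\ge H/3-1$$

teams, and queue $s$ holds $N+H-\lfloor Z_s(m)/B\rfloor\ge2H/3$. So for large $N$ no queue ever empties. There are at most $NBQ+QH/3$ survivors, so the singles do not run out either.

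*The optimum.* A retired team member is adjacent to the $B$ products whose stops caused its retirement, and we match it to them. Match each survivor to its single, and each anchor to $B$ private products. At most $sB$ of the first $NBM$ products remain unmatched, and there are at least $NP$ anchors. This proves the first bound.

*The cover.* There are $NP+O(H)$ anchors and $NBQ+O(H)$ survivors. There are $NM+O(H)$ other buyers. The matching above shows that at least $NM-s$ of them are retired. It remains to show that only $O(H)$ retired buyers have degree below $kB$ before the private products arrive.

Let $U$ be the sum of $(kB-\deg i)^+$ over the retired buyers. Consider the moment after the last survivor whose degree is below $d$, or the start of the input if there is no such survivor. Fewer than $d$ retired buyers have degree below $kB$ at this moment, so $U\le dkB$.

Suppose $m$ of the $NBM$ products come later. They cause at most $m/B+s+1$ retirements, each raising $U$ by at most $kB$. At least $Qm/M-O(H)$ of them survive. Each such survivor reaches degree $d$, and so lowers $U$ by at least $d-M^2$. By (7), the final value satisfies

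$$U\le km-(d-M^2)\,Qm/M+O(H)\le O(H).$$

Every retired buyer of degree below $kB$ contributes at least $1$ to $U$. This proves the second bound. ◀

**Proof of Theorem 10.** We always have $\operatorname{cap}(C)=O(N)$, so the exceptional event of Lemma 12 contributes $o(N)$ to its expectation. Letting $N\to\infty$, Lemmas 7, 11 and 12 bound the ratio by $(P+Q)/(P+M)$.

For $\alpha\ge1/3$ we have $Q=\alpha M+O(1)$ and $P=\frac{(1-\alpha)^2}{4\alpha}M+O(1)$, with absolute constants. By (1),

$$\frac{P+Q}{P+M}=\frac{(1-\alpha)^2+4\alpha^2}{(1-\alpha)^2+4\alpha}+O(1/M)=\rho(\alpha)+O(d^{-1/3}).\qquad◀$$

Announcing each product's degree in advance does not help. Add $d$ extra buyers to $C$, and extend every list to length exactly $d$ with edges to them. This raises $\operatorname{cap}(C)$ by only $dB$.

## 6 General graphs

In this section the graph need not be bipartite. Every vertex has capacity $1$, and every final degree lies in $[k,d]$.

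▶ **Theorem 13.** *For fractional matching under edge arrivals in graphs with all degrees in $[k,d]$, the optimal competitive ratio is exactly $2k/(k+d)$ if $d\le3k-2$. Otherwise it lies in $\big[\frac12,\frac12+\frac{3}{2d+2}\big]$. The upper bounds hold on bipartite graphs. Randomized integral algorithms achieve $\max\{\frac12,\frac{2k}{k+d}\}-o(1)$ as $d\to\infty$.*

**Proof.** *The algorithm.* Let each vertex contribute $1/(k+d)$ to each of its first $k$ edges. A vertex carries $k$ contributions of its own and at most $d$ from its neighbors, so the solution is feasible. Its value is $k|V|/(k+d)$, while $\mathrm{OPT}\le|V|/2$. Every edge has weight at most $2/(k+d)$, so Theorem 2 gives the integral version. Greedy gives ratio $1/2$.

*The upper bound.* The case $k=d$ is trivial. Let $k<d\le3k-2$, and take $p=q=k$. Condition (5) holds because $(d-k)(k+1)\le2k^2-2$.

Present $N$ gadgets and apply Lemma 9. Then apply it again with the two sides exchanged. The second application involves only $R\setminus C$ and $L\cap C$, so the two do not interfere. We obtain a bipartite graph with a perfect matching and maximum degree at most $d$, in which

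$$d\,\mathbb E|C|=k\,\mathbb E|V\setminus C|+O(1).$$

Equivalently, $\mathbb E|C|=\frac{2k}{k+d}\mathbb E[\mathrm{OPT}]+O(1)$.

In expectation, $O(\sqrt N)$ vertices have degree below $k$. Supply each missing edge from a vertex of a new copy of $K_{k,k}$, and place that copy in $C$. The graph stays bipartite, all degrees now lie in $[k,d]$, and $\mathbb E|C|$ grows by $O(\sqrt N)$. Lemma 7 gives the bound $2k/(k+d)$ as $N\to\infty$.

If $d>3k-2$, apply this bound with $k'=\lceil(d+2)/3\rceil\ge k$. Since $k'\le(d+4)/3$, we get $\frac{2k'}{k'+d}\le\frac12+\frac3{2d+2}$. ◀

## 7 Upper bounds for the AdWords problem

Cohen and Peng [7] separated AdWords from allocation under vertex arrivals by solving a linear program numerically. Under edge arrivals we can determine the AdWords ratio exactly. We use geometrically increasing bids, the standard obstacle to edge-weighted matching without free disposal (see [8]).

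▶ **Theorem 14.** *The optimal competitive ratio for fractional AdWords in $(k,d)$-graphs under edge arrivals is $k/d$. The upper bound holds for grouped orders and arbitrarily small bid-to-budget ratios, even if each buyer uses a single bid value.*

**Proof.** Give each buyer a fraction $1/d$ of every product it bids on, until its budget is exhausted. This is feasible and collects at least $\alpha B(i)$ from every buyer.

For the upper bound, fix an integer $B\ge1$ and a large $W$. A buyer of class $t\in[d]$ bids $W^t$ on each of its edges and has budget $BW^t$. Each class has one current buyer, which is replaced after receiving $kB$ edges.

Each of $N$ products independently draws $T\in[d]$ with $\Pr[T\ge t]=W^{1-t}$. It receives edges to the current buyers of classes $1,\dots,T$, in that order. At the end, we complete the degrees of the at most $d$ unfinished buyers with private products. Their total value is bounded independently of $N$.

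Fix the algorithm's random choices and the input preceding some product. Let $x_t$ be the fraction given to the product's $t$-th edge if that edge arrives. Feasibility when $T=d$ gives $\sum_tx_t\le1$. The expected revenue from the product is therefore at most $\sum_tW^{1-t}W^tx_t\le W$. Hence $\mathbb E[\mathrm{ALG}]\le NW+O(1)$.

Call an edge *early* if it is among its buyer's first $B$ edges. Offline, take every early edge that is the last edge of its product. This solution is feasible. Among the edges of the $N$ products, at least a fraction $1/k$ in each class are early. Given the input up to an edge, that edge is last with probability at least $1-1/W$. So

$$\mathbb E[\mathrm{OPT}]\ge\sum_{t=1}^dW^t\cdot\frac{NW^{1-t}}k\Big(1-\frac1W\Big)=\frac{Nd(W-1)}k.$$

Letting $N\to\infty$ and then $W\to\infty$ proves the theorem. ◀

## References

1. S. Albers and S. Schubert. Tight bounds for online matching in bounded-degree graphs with vertex capacities. In *ESA*, 2022.
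2. S. Albers and S. Schubert. Online ad allocation in bounded-degree graphs. In *WINE*, 2022.
3. Y. Azar, I. R. Cohen, and A. Roytman. Online lower bounds via duality. In *SODA*, 2017.
4. J. Blikstad, O. Svensson, R. Vintan, and D. Wajc. Online edge coloring is (nearly) as easy as offline. In *STOC*, 2024.
5. N. Buchbinder, K. Jain, and J. Naor. Online primal-dual algorithms for maximizing ad-auctions revenue. In *ESA*, 2007.
6. N. Buchbinder, D. Segev, and Y. Tkach. Online algorithms for maximum cardinality matching with edge arrivals. *Algorithmica*, 81, 2019.
7. I. R. Cohen and B. Peng. Primal-dual schemes for online matching in bounded degree graphs. In *ESA*, LIPIcs 274, 35:1–35:17, 2023.
8. J. Feldman, N. Korula, V. Mirrokni, S. Muthukrishnan, and M. Pál. Online ad assignment with free disposal. In *WINE*, 2009.
9. Y. Feng, H. Li, X. Wu, and S. Zhou. Degree-bounded online bipartite matching: OCS vs. Ranking. arXiv:2510.00965, 2025.
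10. B. Gamlath, M. Kapralov, A. Maggiori, O. Svensson, and D. Wajc. Online matching with general arrivals. In *FOCS*, 2019.
11. R. M. Karp, U. V. Vazirani, and V. V. Vazirani. An optimal algorithm for on-line bipartite matching. In *STOC*, 1990.
12. A. Mehta, A. Saberi, U. Vazirani, and V. Vazirani. AdWords and generalized online matching. *Journal of the ACM*, 54(5), 2007.
13. J. Naor and D. Wajc. Near-optimum online ad allocation for targeted advertising. *ACM Transactions on Economics and Computation*, 6(3–4), 2018.
14. K. Pashkovich and T. Snow. Online algorithm for fractional matchings with edge arrivals in graphs of maximum degree three. arXiv:2602.07355, 2026.
15. D. Wajc. Asymptotically tight fractional online matching under edge arrivals. arXiv:2608.23350, 2026.
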